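# A short proof of the adaptive rate for a quadratic functional in wavelet deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract** A periodic function $f$ is convolved with a known kernel and observed in Gaussian white noise. For kernels whose Fourier coefficients do not vanish and are of order $|l|^{-\delta}$, $\delta>1/2$, Chesneau (2011) gave an adaptive rate for a global thresholding estimator of $\|f\|_2^2$ over the Besov balls $B^s_{2,\infty}(M)$, $s>0$. We give a short, self-contained proof of this theorem, for the same estimator and with the same rate. It rests on two pointwise inequalities for soft thresholding, and on the variance and the Laplace transform of a squared normal variable. We also give short proofs of the accompanying lower bound and of the minimax rate for kernels with exponential decay.

**Keywords** Deconvolution · Quadratic functional · Adaptation · Soft thresholding · Meyer wavelets

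## 1 Motivation

The data are a trajectory of

$$
dY(t)=(f\star g)(t)\,dt+n^{-1/2}dW(t),\qquad t\in[0,1],\tag{1}
$$

where $W$ is a standard Brownian motion and $(f\star g)(t)=\int_0^1f(t-u)g(u)\,du$. The functions $f$ and $g$ are real, one-periodic and square integrable on $[0,1]$. Only $g$ is known, and the target is $\|f\|_2^2=\int_0^1f^2$.

For direct observations, adaptive estimation of $\|f\|_2^2$ has been studied by Efromovich and Low (1996), Gayraud and Tribouley (1999), Laurent and Massart (2000), Johnstone (2001a,b) and Cai and Low (2006), among others. For indirect observations, see Butucea (2007) and Butucea and Meziani (2011). Breunig and Chen (2022) obtain adaptive bounds in probability for a Lepski-type estimator in instrumental regression.

Chesneau (2011) carried the global thresholding rule of Gayraud and Tribouley over to (1). His main result, Theorem 1 below, bounds its mean squared error over Besov balls when the Fourier coefficients of $g$ decay polynomially. The published proof first establishes two deviation inequalities, one of them through the Cirelson–Ibragimov–Sudakov inequality for suprema of Gaussian processes. It then refers to the proof of Proposition 3 of Rivoirard and Tribouley (2008) to convert them into a risk bound, and concludes separately in two smoothness regimes.

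Our proof needs no deviation inequality, no outside risk bound and no distinction of regimes. It has three steps.

- The statistic computed at one resolution level does not depend on the orthonormal basis of that level. We may therefore treat its coefficients as independent.
- Up to a deterministic cut-off level, thresholding costs at most the threshold, and a variance computation suffices.
- Beyond the cut-off we can afford an error as large as the energy of the signal. Only a one-sided excess remains, and one Laplace transform bounds it.

The argument also repairs a step of the published proof, whose intermediate risk bound fails in the generality in which it is stated (see the Remark in Sect. 7).

The ingredients are classical. Level-by-level analysis of thresholded chi-square statistics is the approach of Johnstone (2001a,b). The Laplace transform computation is that of Laurent and Massart (2000, Lemma 1), in the noncentral form of Birgé (2001). Laurent and Massart also absorb the signal–noise cross term into the energy of the signal. Our estimate of the term $\mathbf B$ below is of the kind used for non-adaptive estimators, for example by Breunig and Chen (2022, proof of Theorem 2.1). What we contribute is the short route from these ingredients to Theorem 1.

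Sections 2–4 set up the bases, the assumptions and the estimators. The theorems are stated in Sect. 5, discussed in Sect. 6 and proved in Sect. 7.

## 2 Wavelets and Besov balls

### 2.1 Wavelets

Write $F(h)(l)=\int_0^1h(t)e^{-2i\pi lt}dt$ for $l\in\mathbb Z$, and call $l$ a frequency of $h$ if $F(h)(l)\neq0$. Let $\phi_{j,k}$ and $\psi_{j,k}$, $0\le k<2^j$, be real periodized Meyer-type wavelets (Meyer 1992; Johnstone et al. 2004). We use the following standard properties, where $\tau\ge0$ is a fixed integer.

- For every $m\ge\tau$, the $\phi_{m,k}$ and the $\psi_{j,k}$, $j\ge m$, form an orthonormal basis of $\mathbb L^2([0,1])$.
- The frequencies of $\phi_{j,k}$ satisfy $|l|\le2^{j+1}/3$, and those of $\psi_{j,k}$ satisfy $2^j/3\le|l|\le2^{j+2}/3$.
- The moduli $|F(\phi_{j,k})(l)|$ and $|F(\psi_{j,k})(l)|$ do not depend on $k$.

Let $S_m$ be the span of $(\phi_{m,k})_k$. Let $H_j$ be the span of $(\psi_{j,k})_k$ for $j\ge\tau$, and put $H_{\tau-1}=S_\tau$. The first property gives the orthogonal decomposition

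$$
S_m=H_{\tau-1}\oplus\dots\oplus H_{m-1}.\tag{2}
$$

### 2.2 Besov balls

Let $\theta_j$ be the squared norm of the orthogonal projection of $f$ on $H_j$, so that $\|f\|_2^2=\sum_{j\ge\tau-1}\theta_j$. For $s,M>0$, the ball $B^s_{2,\infty}(M)$ consists of the functions with

$$
\|f\|_2^2\le M\qquad\text{and}\qquad\theta_j\le M2^{-2sj}\quad(j\ge\tau).
$$

Our $M$ is the constant $M_*$ of Chesneau (2011).

## 3 Preliminary study

### 3.1 Assumptions on $g$

Put $g_l=F(g)(l)$. We assume throughout that $g_0\ne0$. This is implicit in Chesneau (2011), whose estimators divide by $g_0$, and without it $\|f\|_2^2$ is not identifiable. We consider two assumptions, in which $c_g$ and $C_g$ are positive constants.

- *Ordinary smooth case* $(A_g)$. For some $\delta>1/2$ and all $l\neq0$, $\;c_g|l|^{-\delta}\le|g_l|\le C_g|l|^{-\delta}$.
- *Supersmooth case* $(A_g^*)$. For some $a,b>0$ and all $l\ne0$, $\;c_ge^{-a|l|^b}\le|g_l|\le C_ge^{-a|l|^b}$.

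Under $(A_g)$ we set

$$
\nu=2\delta+1/2,\qquad\rho=16^{-\delta}(c_g/C_g)^2.
$$

### 3.2 Unbiased estimation of the energy in a subspace

Let $y_l=\int_0^1e^{-2i\pi lt}dY(t)$. For a real trigonometric polynomial $h$, define

$$
Z(h)=\sum_ly_lg_l^{-1}\overline{F(h)(l)},\qquad V(h)=n^{-1}\sum_l|g_l|^{-2}|F(h)(l)|^2.
$$

(The conjugate, which Parseval's identity requires, is not displayed in Chesneau (2011).) If $\tilde h$ is the real trigonometric polynomial with coefficients $F(h)(l)/\overline{g_l}$, then

$$
Z(h)=\int_0^1\tilde h\,dY=\langle f,h\rangle+n^{-1/2}\int_0^1\tilde h\,dW.
$$

Thus $Z$ is a real Gaussian process, linear in $h$, with mean $\langle f,h\rangle$ and variance $V(h)$.

For a space $H$ of real trigonometric polynomials with orthonormal basis $u_1,\dots,u_d$, set

$$
X(H)=\sum_{k=1}^d\big(Z(u_k)^2-V(u_k)\big).
$$

This is the trace on $H$ of the quadratic form $Z^2-V$. Hence *it does not depend on the basis*, and it is additive over orthogonal sums. We write $X_j=X(H_j)$.

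## 4 Estimators

Both estimators are those of Chesneau (2011). Neither depends on $s$ or $M$.

### 4.1 The ordinary smooth case

Let $j_0$ and $j_1$ be the largest integers such that

$$
2^{\nu j_0}\le(n/\log n)^{1/2},\qquad2^{\nu j_1}\le n.
$$

We take $n\ge3$ large enough that $j_0\ge\max(\tau,1)$. With $\sigma_j^2=nV(\psi_{j,0})$ and a constant $\kappa>0$, define

$$
\widehat Q_n=X(S_{j_0})+\sum_{j=j_0}^{j_1}(X_j-t_j)_+,\qquad t_j=\kappa n^{-1}\sigma_j^2(j2^j)^{1/2},\tag{3}
$$

where $x_+=\max(x,0)$. Written in the wavelet bases, with $\widehat\alpha_{j_0,k}=Z(\phi_{j_0,k})$ and $\widehat\beta_{j,k}=Z(\psi_{j,k})$, this is formula (5) of that paper.

### 4.2 The supersmooth case

Let $Q_n^*=X(S_{j_*})$, where the integer $j_*$ satisfies, for a fixed $c_*>0$,

$$
c_*(\log n)^{1/b}\le2^{j_*}\le\big(3\log n/(16\pi a)\big)^{1/b}.
$$

## 5 Results

The theorems are numbered as in Chesneau (2011). In all of them $s>0$ and $M>0$ are arbitrary, $g_0\neq0$, and the constants $c,C>0$ do not depend on $n$.

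### 5.1 The ordinary smooth case

**Theorem 1** *In the model (1), assume $(A_g)$ and let $\kappa\ge8\nu/\rho$. Then, for $n$ large enough,*

$$
\sup_{f\in B^s_{2,\infty}(M)}\mathbb E\big(\widehat Q_n-\|f\|_2^2\big)^2\le C\varphi_n,\qquad
\varphi_n=\max\Big(n^{-1},\big(n(\log n)^{-1/2}\big)^{-4s/(2s+2\delta+1/2)}\Big).
$$

For large $n$, the maximum is the first term when $s>\delta+1/4$ and the second when $s\le\delta+1/4$. The condition on $\kappa$ is an explicit form of the original "$\kappa$ large enough", and it involves $g$ alone.

The next theorem shows that $\varphi_n$ is the minimax rate when $s>\delta+1/4$, and is within a logarithmic factor of it otherwise.

**Theorem 2** *In the model (1), assume $(A_g)$. Then, for $n$ large enough,*

$$
\inf_{\widetilde Q_n}\sup_{f\in B^s_{2,\infty}(M)}\mathbb E\big(\widetilde Q_n-\|f\|_2^2\big)^2\ge c\max\big(n^{-1},n^{-4s/(2s+2\delta+1/2)}\big),
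$$

*the infimum being over all estimators.*

### 5.2 The supersmooth case

**Theorem 3** *In the model (1), assume $(A_g^*)$. Then, for $n$ large enough,*

$$
\sup_{f\in B^s_{2,\infty}(M)}\mathbb E\big(Q_n^*-\|f\|_2^2\big)^2\le C(\log n)^{-4s/b}.
$$

**Theorem 4** *In the model (1), assume $(A_g^*)$. Then, for $n$ large enough,*

$$
\inf_{\widetilde Q_n}\sup_{f\in B^s_{2,\infty}(M)}\mathbb E\big(\widetilde Q_n-\|f\|_2^2\big)^2\ge c(\log n)^{-4s/b}.
$$

## 6 Conclusion and open questions

The proof of Theorem 1 uses little of the wavelet structure: a dyadic orthogonal decomposition, with noise variances of the same order within each level. Dependence within a level is removed by a change of basis. Dependence between levels is irrelevant, because the levels are combined by the triangle inequality.

We leave the following questions aside.

- We have not optimized the constant $8\nu/\rho$. What is the smallest $\kappa$ for which Theorem 1 holds?
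- The change of basis gives independence because the noise is Gaussian. Is there an equally short argument for density deconvolution?
- Can the method be combined with the term-by-term thresholding of Cai and Low (2006) to treat $B^s_{p,\infty}(M)$ with $p<2$?

## 7 Proofs

Below, $c$ and $C$ are positive constants, free of $n$, $f$ and the resolution levels, whose values may change. For a random variable $U$ we write $\|U\|=(\mathbb EU^2)^{1/2}$.

**Proof of Theorem 1** We deduce the theorem from the following bound, which is proved afterwards.

**Proposition 1** *Assume $(A_g)$ and $\kappa\ge8\nu/\rho$. For every $f\in\mathbb L^2([0,1])$ and every integer $J\in[j_0,j_1]$,*

$$
\big\|\widehat Q_n-\|f\|_2^2\big\|\le C(\mathbf A+\mathbf B+\mathbf C),
$$

*where*

$$
\mathbf A=n^{-1}(\log n)^{1/2}2^{\nu J},\qquad
\mathbf B=n^{-1/2}\sum_{j=\tau-1}^J2^{\delta j}\theta_j^{1/2},\qquad
\mathbf C=\sum_{j>J}\theta_j.
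$$

Put $N=n(\log n)^{-1/2}$ and $r=\varphi_n^{1/2}=\max(n^{-1/2},N^{-2s/(2s+\nu)})$. Let $J$ be the largest integer with $2^{\nu J}\le Nr$. Since $(n/\log n)^{1/2}\le Nr\le n$, we have $j_0\le J\le j_1$. On the Besov ball, $\theta_j\le C2^{-2sj}$ for all $j\ge\tau-1$.

*The term* $\mathbf A$. By the choice of $J$, $\mathbf A=2^{\nu J}/N\le r$.

*The term* $\mathbf C$. The inequality $r\ge N^{-2s/(2s+\nu)}$ is equivalent to $(Nr)^{-2s/\nu}\le r$. Hence $2^{-2sJ}\le4^sr$ and $\mathbf C\le Cr$.

*The term* $\mathbf B$. We have

$$
\mathbf B\le C\sum_{j=\tau-1}^J2^{-j/4}\big(n^{-1}2^{(\nu-2s)j}\big)^{1/2}.
$$

The quantity in parentheses is monotone in $j$. At $j=\tau-1$ it is at most $Cn^{-1}\le Cr^2$, and at $j=J$ it is at most $\mathbf A\,2^{-2sJ}\le Cr^2$. Therefore $\mathbf B\le Cr$, and the theorem follows. ∎

**Proof of Proposition 1** All the probability we need is in one lemma.

**Lemma 1** *Let $H$ be a $d$-dimensional space of real trigonometric polynomials and $X=X(H)$. Let $\theta$ be the squared norm of the projection of $f$ on $H$, and let $v$ be the maximum of $V$ on the unit sphere of $H$. Then, for $t\ge0$ and $0<\lambda\le1/(4v)$,*

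$$
\mathbb E(X-\theta)^2\le2dv^2+4v\theta,\tag{4}
$$

$$
\mathbb E(X-2\theta-t)_+^2\le\lambda^{-2}\exp(2\lambda^2dv^2-\lambda t).\tag{5}
$$

*Proof of Lemma 1* Compute $X$ in an orthonormal basis of $H$ that diagonalizes $V$. Then $X=\sum_{k=1}^d(Z_k^2-w_k)$ with independent $Z_k\sim\mathcal N(b_k,w_k)$, where $w_k\le v$ and $\sum_kb_k^2=\theta$. The variable $Z_k^2-w_k$ has mean $b_k^2$ and variance $2w_k^2+4w_kb_k^2$, which gives (4).

Next, with $u=2\lambda w_k\le1/2$, the Gaussian integral gives

$$
\log\mathbb Ee^{\lambda(Z_k^2-w_k)}=\frac{\lambda b_k^2}{1-u}+\frac{-\log(1-u)-u}{2}\le2\lambda b_k^2+\frac{u^2}{2}.
$$

Summing over $k$, we get $\mathbb Ee^{\lambda(X-2\theta)}\le\exp(2\lambda^2dv^2)$. Since $x_+^2\le\lambda^{-2}e^{\lambda x}$ for all real $x$, (5) follows. ∎

*Size of the noise.* Let $v_j$ be the value of $v$ for $H_j$. For a unit vector $h\in H_j$, Parseval's identity shows that $nV(h)$ is a weighted average of the numbers $|g_l|^{-2}$ over the frequencies of $h$. These frequencies satisfy $|l|\le2^{j+2}/3$, and also $|l|\ge2^j/3$ if $j\ge\tau$. Hence $(A_g)$ gives

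$$
v_j\le Cn^{-1}2^{2\delta j}\quad(j\ge\tau-1),\qquad\rho v_j\le n^{-1}\sigma_j^2\le v_j\quad(j\ge\tau).\tag{6}
$$

*Decomposition of the error.* For real $x$ and $\theta,t\ge0$,

$$
|(x-t)_+-\theta|\le|x-\theta|+t,\qquad|(x-t)_+-\theta|\le\theta+(x-2\theta-t)_+.
$$

The first inequality holds because $x\mapsto x_+$ is 1-Lipschitz and fixes $\theta$. The second holds because $0\le(x-t)_+\le2\theta+(x-2\theta-t)_+$.

By (2), $X(S_{j_0})=\sum_{j=\tau-1}^{j_0-1}X_j$. In (3), apply the first inequality for $j_0\le j\le J$ and the second for $J<j\le j_1$. With $R_j=(X_j-2\theta_j-t_j)_+$, we obtain

$$
\big|\widehat Q_n-\|f\|_2^2\big|\le\sum_{j=\tau-1}^J|X_j-\theta_j|+\sum_{j=j_0}^Jt_j+\sum_{j=J+1}^{j_1}R_j+\mathbf C.\tag{7}
$$

*Levels up to $J$.* By (4), (6) and $\dim H_j\le2^{j+1}$,

$$
\|X_j-\theta_j\|\le C\big(n^{-1}2^{\nu j}+n^{-1/2}2^{\delta j}\theta_j^{1/2}\big).
$$

Also $t_j\le Cn^{-1}(\log n)^{1/2}2^{\nu j}$, because $j\le j_1\le C\log n$. Summing the geometric series, we see that the first two sums in (7) have norm at most $C(\mathbf A+\mathbf B)$.

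*Levels beyond $J$.* For any $j\ge j_0$, use (5) with $d=2^j$ and $\lambda=(j2^{-j})^{1/2}/(4v_j)\le1/(4v_j)$. By (6),

$$
2\lambda^2dv_j^2=j/8,\qquad\lambda t_j\ge\kappa\rho j/4\ge2\nu j,\qquad\lambda^{-1}\le Cn^{-1}2^{\nu j}.
$$

Since $\nu>1$ and $2e^{-15/16}<0.8$, it follows that

$$
\|R_j\|\le Cn^{-1}2^{\nu j}e^{j/16-\nu j}\le Cn^{-1}(0.8)^j.\tag{8}
$$

The third sum in (7) therefore has norm at most $Cn^{-1}\le C\mathbf A$. This proves Proposition 1 and completes the proof of Theorem 1. ∎

**Remark** The weights $2^{\delta j}$ in $\mathbf B$ reflect a real effect. Proposition 1 of Chesneau (2011) is stated for every $f$. For $f\in S_{j_0}$ with $\|f\|_2=1$, it bounds the mean squared error by $C(n^{-2}2^{(4\delta+1)j_0}+n^{-1})\le Cn^{-1}$.

Take $f(x)=\sqrt2\cos(2\pi mx)$ with $m=2^{j_0-2}$. Then $\theta_j=0$ for $j\ge j_0$, so $f\in S_{j_0}$. The proof of (4) shows that $X(S_{j_0})$ has variance at least $4\sum_kw_kb_k^2=4V(f)\ge cn^{-1}2^{2\delta j_0}$. For $\kappa\ge8\nu/\rho$, (8) shows that the thresholded part of $\widehat Q_n$ has norm $O(n^{-1})$. So the mean squared error is at least $cn^{-1}2^{2\delta j_0}$ for large $n$, and that bound cannot hold with a constant independent of $f$ and $n$.

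**Proof of Theorems 2 and 4** We use random signs, as in Ingster (1993), and the Cauchy–Schwarz argument of Brown and Low (1996).

Suppose that the ball contains $f_0$ and a finite family $(f_\varepsilon)$ with $\|f_\varepsilon\|_2^2=\|f_0\|_2^2+\Delta$. Let $\varepsilon,\varepsilon'$ be independent and uniform on the index set. Let $L$ be the density, with respect to $\mathbb P_{f_0}$, of the uniform mixture of the $\mathbb P_{f_\varepsilon}$. The Cameron–Martin formula gives

$$
K:=\mathbb E_{f_0}L^2=\mathbb E_{\varepsilon,\varepsilon'}\exp\big(n\langle(f_\varepsilon-f_0)\star g,(f_{\varepsilon'}-f_0)\star g\rangle\big).
$$

If $\widetilde Q_n$ has maximal risk $R^2<\infty$ on the ball, then

$$
\Delta=\mathbb E_\varepsilon\mathbb E_{f_\varepsilon}\big(\|f_\varepsilon\|_2^2-\widetilde Q_n\big)+\mathbb E_{f_0}\big(L(\widetilde Q_n-\|f_0\|_2^2)\big)\le R(1+K^{1/2}).
$$

Thus $R^2\ge c\Delta^2$ whenever $K$ is bounded.

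First take the constant function $f_0=M^{1/2}/2$ and the single alternative $f_0+n^{-1/2}$. Both lie in the ball for large $n$. Here $K=\exp(g_0^2)$ and $\Delta\ge cn^{-1/2}$, so $R^2\ge cn^{-1}$.

Next take $f_0=0$, an integer $m\ge1$, $\Delta=M(6m)^{-2s}$ and

$$
f_\varepsilon(x)=(2\Delta/m)^{1/2}\sum_{l=m+1}^{2m}\varepsilon_l\cos(2\pi lx),\qquad\varepsilon_l=\pm1.
$$

These functions lie in the ball, because $\|f_\varepsilon\|_2^2=\Delta$ and $\theta_j=0$ when $j\ge\tau$ and $2^j>6m$. The cosines remain orthogonal after convolution with $g$, so

$$
K=\prod_{l=m+1}^{2m}\cosh\big(n\Delta|g_l|^2/m\big)\le\exp\Big(Cn^2m^{-4s-1}\max_{l>m}|g_l|^4\Big).
$$

Under $(A_g)$, this is bounded for $m=\lceil n^{1/(2s+\nu)}\rceil$, which gives $R^2\ge cn^{-4s/(2s+\nu)}$. Under $(A_g^*)$, it is bounded for $m=\lceil(\log n/(2a))^{1/b}\rceil$, which gives $R^2\ge c(\log n)^{-4s/b}$. ∎

**Proof of Theorem 3** The space $S_{j_*}$ has dimension $2^{j_*}$, and its frequencies satisfy $|l|\le2^{j_*}$. For this space,

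$$
v\le Cn^{-1}\exp(2a2^{bj_*})\le Cn^{-1+3/(8\pi)}\le Cn^{-1/2}.
$$

By (4), the variance of $Q_n^*$ is at most $C(2^{j_*}n^{-1}+n^{-1/2})\le Cn^{-1/2}$. Its squared bias is $(\sum_{j\ge j_*}\theta_j)^2\le C2^{-4sj_*}\le C(\log n)^{-4s/b}$, and this term dominates. ∎
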